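# Full Information in Information Games: A Proof by Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

In Kai's information games each player has one of finitely many grades of power and follows a sequence of actions fixed in advance. Kai's main theorem says that a player obtains the full information on his opponent's grade if the Hellinger affinities between the true law of the states and its alternatives tend to zero. The original proof rests on an entropy inequality of Rényi. We prove the theorem with no lemma, using only that entropy is bounded, continuous and zero at a point mass. The same argument gives Kai's theorems for $n$ players, with or without cooperation. When all grades have positive probability, we show that the condition it uses is also necessary. For independent normal states and strategies that do not depend on the grade, we derive Kai's optimal strategies by adding noise, without differentiation.

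## 1. Introduction.

A player who does not know the power of his opponent can try to infer it from the course of the game. Kai [5] measures the success of this inference by the fall in expected entropy, and speaks of full information when no entropy remains in the limit. His main result, Theorem 1 of [5], gives full information whenever certain Hellinger affinities $\int\sqrt{fg}$ tend to zero. His conditions for Markov and independent states are consequences of it, and his theorems for $n$ players extend it.

The only earlier proof of this theorem known to us is Kai's, which follows Rényi [7], [8]. It quotes Rényi's lemma that the entropy of a probability vector is at most a constant times the sum of the square roots of all its entries but one. A second lemma turns this into a bound on the expected posterior entropy.

Later work bounds the ordinary conditional entropy by affinities in other ways. Şaşoğlu, Telatar and Arıkan [10, Proposition 3] use the cutoff rate, for a uniform prior. Kolchinsky and Tracey [6, Section III B] use Jensen's inequality twice. One can also combine Fano's inequality with pairwise error bounds; see Sason and Verdú [9]. Each route needs a quantitative inequality for entropy. Moreover, the resulting bounds involve all pairs of hypotheses, whereas Kai assumes nothing about a pair of false grades. They therefore do not give his theorem as they stand (see Example 1).

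We observe that no such inequality is needed. An affinity is the mean of the square root of a likelihood ratio. The posterior entropy is a bounded continuous function of these square roots, and it vanishes when they do. These two facts prove the theorem.

The ingredients are classical, and our contribution is their use in place of Kai's lemmas and computations. The link between vanishing affinities and vanishing likelihood ratios is standard in work on posterior consistency and on entire separation of measures; for the latter see [4, Section III-F]. The treatment of entropy as one of many functions measuring uncertainty is due to DeGroot [3]. Comparing experiments by adding noise is an instance of Blackwell's method [1], familiar for Gaussian channels [2].

Section 2 concerns two players. The main theorem is proved at 2.1 and applied to Markov and independent states at 2.2. At 2.3 we replace the longest computation in [5], the one leading to optimal strategies. Section 3 treats $n$ players and proves the converse. Section 4 comments on rates of convergence.

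## 2. Games of two players.

### 2.1. The model and the main theorem.

We recall the model of [5]. The players P-1 and P-2 have grades $\theta_1,\theta_2$, drawn independently from $\{g_1,\dots,g_m\}$ with probabilities $p=(p_1,\dots,p_m)$. A grade of probability zero contributes nothing to the amounts of information defined below. We delete such grades and assume throughout that every $p_i>0$.

The actions feasible in grade $g_i$ form a set $A_i$. A *grand strategy* $\delta=(\delta_1,\dots,\delta_m)$ prescribes a sequence $\delta_i=(\delta_{i1},\delta_{i2},\dots)$ in $A_i$ for each grade. P-1 uses $\delta$ and P-2 uses $\sigma$.

The states lie in a Borel subset $S$ of a Euclidean space. For grades $g_i,g_k$ and action sequences $a,b$, the history $\xi_t=(s_0,\dots,s_t)$ has a probability density $\phi^{(t)}_{ik}(\,\cdot\,;a,b)$. It is the product of an initial density $\phi^{(0)}_{ik}(s_0)$ and $t$ transition densities. If one of the first $t$ actions of either player is infeasible for the stated grade, $\phi^{(t)}_{ik}$ is defined to be zero.

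Suppose that the true grades are $g_i,g_j$. Omitting $i,j,t$ from the notation, put

$$
f_k=\phi^{(t)}_{ik}(\,\cdot\,;\delta_i,\sigma_j),\qquad 
\pi_k=\frac{p_kf_k}{\sum_l p_lf_l}\qquad(1\le k\le m). \tag{1}
$$

Thus $f_j$ is the true density, and $\pi=(\pi_1,\dots,\pi_m)$ is the posterior of P-1. As in [5], every $f_k$ is evaluated at the actions $\sigma_j$ actually taken.

Let $E_{ij}$ denote expectation under $f_j$. Let $H(\pi)=-\sum_k\pi_k\log\pi_k$, with natural logarithms and $0\log0=0$. The information of P-1 at time $t$ is

$$
I_1^{(t)}(\delta,\sigma)=H(p)-\sum_{i,j}p_ip_j\,E_{ij}H(\pi). \tag{2}
$$

P-1 obtains the *full information* on $\theta_2$ if (2) tends to $H(p)$. Exchanging the players defines $I_2^{(t)}$.

**Theorem 1** ([5, Theorem 1]). *Suppose that for all $i,j$ and all $k\ne j$*

$$
\lim_{t\to\infty}\int_{S^{t+1}}\sqrt{f_jf_k}\,d\xi_t=0. \tag{3}
$$

*Then P-1 obtains the full information on $\theta_2$.*

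**Proof.** Fix $i,j$ and put $R_k=\sqrt{f_k/f_j}$, which is defined almost surely under $f_j$. Condition (3) says that $E_{ij}R_k\to0$ for $k\neq j$.

Since $\pi_k=p_kR_k^2/\sum_lp_lR_l^2$ and $R_j=1$, the entropy $H(\pi)$ is a continuous function of $(R_k)_{k\ne j}$, the same for all $t$, and is zero at the origin. Given $\varepsilon>0$, choose $\eta>0$ such that $H(\pi)\le\varepsilon$ whenever $\sum_{k\ne j}R_k\le\eta$. As $H\le\log m$ everywhere, Markov's inequality gives

$$
E_{ij}H(\pi)\le\varepsilon+\frac{\log m}{\eta}\sum_{k\ne j}E_{ij}R_k\longrightarrow\varepsilon. \tag{4}
$$

Hence every term of the sum in (2) tends to zero. ∎

**Remarks.** (a). Exchanging the players gives the corresponding theorem for P-2.

(b). The proof does not use any monotonicity of (2) in $t$. The existence of the limit is part of the conclusion.

(c). One may replace $H$ by any nonnegative continuous function on the probability vectors that vanishes at the point masses. Its maximum then replaces $\log m$.

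The next example shows why bounds involving all pairs of hypotheses do not apply directly.

**Example 1.** Let $m=3$ and $A_1=A_2=A_3=\{1,2,3\}$. Let the states be independent and normal with variance $1$, and let $s_0$ have mean $0$. For $t\ge1$, let $s_t$ have mean $1$ if the action of P-2 equals the index of his grade, and mean $0$ otherwise. Take $\sigma_j=(j,j,\dots)$. The integral in (3) is $e^{-t/8}$, so Theorem 1 applies. But the two densities $f_k$ with $k\ne j$ coincide, and their affinity is $1$ for all $t$.

### 2.2. Full information when the states are Markov or independent.

For completeness we include Kai's deduction of his Theorems 2 and 3. Suppose that the states form a Markov process. Let $q_k^{(\nu)}(s'\mid s)$ be the transition density at time $\nu$ for grades $g_i,g_k$ and actions $\delta_{i\nu},\sigma_{j\nu}$, taken to be zero if $\sigma_{j\nu}\notin A_k$. Put

$$
\lambda_{ijk}^{(\nu)}=\sup_{s}\int_S\Bigl\{q_j^{(\nu)}(s'\mid s)\,q_k^{(\nu)}(s'\mid s)\Bigr\}^{1/2}ds'.
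$$

For independent states the integral does not depend on $s$.

**Corollary 1.** *If the states are Markov, in particular if they are independent, and $\prod_{\nu=1}^t\lambda^{(\nu)}_{ijk}\to0$ for all $i,j$ and $k\ne j$, then P-1 obtains the full information on $\theta_2$.*

**Proof.** Integrate in (3) over $s_t,\dots,s_1$ in this order. The integral over $s_\nu$ is at most $\lambda_{ijk}^{(\nu)}$. The remaining integral over $s_0$ is at most $1$ by the Cauchy–Schwarz inequality. So (3) holds. ∎

### 2.3. Optimal strategies when the states are independent and normal.

Now P-1 tries to maximize, and P-2 to minimize,

$$
I^{(t)}=I_1^{(t)}-I_2^{(t)}.
$$

We use the normal model of [5, 2.4]. Here $S=\mathbb R^2$. For grades $g_i,g_j$ and actions $a_\nu,b_\nu$, the state $s_\nu=(x_\nu,y_\nu)$ at time $\nu\geq1$ is

$$
x_\nu=u_i+a_\nu X_\nu,\qquad y_\nu=v_j+b_\nu Y_\nu. \tag{5}
$$

The $u_i,v_j$ are constants. The pairs $(X_\nu,Y_\nu)$ are independent of one another and of $(\theta_1,\theta_2,s_0)$. Each pair is jointly normal with means $0$, variances $1$ and a correlation $\rho_\nu$ that depends only on $\nu$. The actions are positive and $|\rho_\nu|<1$, as the existence of a density requires.

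Call a grand strategy *pooling* if it prescribes the same sequence in every grade. Its actions are then feasible in all grades.

We write $H(\theta\mid V)$ for the ordinary, averaged conditional entropy of a finite-valued variable $\theta$. We use the basic fact that conditioning reduces entropy [2, Chapter 2]:

$$
H(\theta\mid V,W)\le H(\theta\mid V),\quad\text{with equality if $W$ is independent of $(\theta,V)$.} \tag{6}
$$

For arbitrary random vectors $V,W$, the inequality is Jensen's inequality for the concave function $H$.

**Theorem 2** ([5, Theorem 4]). *In the model (5), let $\delta,\delta'$ be pooling strategies whose action sequences satisfy $a_\nu\le a'_\nu$ for all $\nu$. Then for every grand strategy $\sigma$ and every $t$,*

$$
I^{(t)}(\delta,\sigma)\le I^{(t)}(\delta',\sigma).
$$

**Proof.** First consider $I_1^{(t)}$. Fix the true grades $g_i,g_j$, and let $\gamma_\nu$ be the density of $(X_\nu,Y_\nu)$. If the first $t$ actions of $\sigma_j$ lie in $A_k$, then

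$$
f_k(\xi_t)=\phi_{ik}^{(0)}(s_0)\prod_{\nu=1}^t\frac1{a_\nu\sigma_{j\nu}}\,\gamma_\nu\Bigl(X_\nu,\;Y_\nu+\frac{v_j-v_k}{\sigma_{j\nu}}\Bigr).
$$

Otherwise $f_k=0$. The factors $a_\nu$ cancel in (1), so $I_1^{(t)}(\delta,\sigma)=I_1^{(t)}(\delta',\sigma)$.

For $I_2^{(t)}$, work conditionally on $\theta_2=g_j$. Since $\delta$ is pooling, the actions do not vary with $\theta_1$. The posterior of P-2 is therefore the conditional law of $\theta_1$ given $\xi_t$, and its mean entropy is $H(\theta_1\mid\xi_t)$.

Write $X_\nu=\rho_\nu Y_\nu+Z_\nu$, where $Z_\nu$ is centered normal with variance $1-\rho_\nu^2$ and is independent of $Y_\nu$. Let $U=u_i$ when $\theta_1=g_i$. Observing $\xi_t$ is equivalent to observing $s_0$ and

$$
Y_\nu=\frac{y_\nu-v_j}{\sigma_{j\nu}},\qquad z_\nu=x_\nu-a_\nu\rho_\nu Y_\nu=U+a_\nu Z_\nu\qquad(1\le\nu\le t).
$$

The vector $Y$ is independent of $(\theta_1,s_0,z)$, so $H(\theta_1\mid\xi_t)=H(\theta_1\mid s_0,z)$. The same holds under $\delta'$ with $z'_\nu=U+a'_\nu Z_\nu$.

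Take centered normal variables $N_\nu$ of variance $(a_\nu'^2-a_\nu^2)(1-\rho_\nu^2)$, independent of each other and of everything else. Then $(\theta_1,s_0,z+N)$ has the law of $(\theta_1,s_0,z')$. By (6),

$$
H(\theta_1\mid s_0,z')=H(\theta_1\mid s_0,z+N)\ge H(\theta_1\mid s_0,z,N)=H(\theta_1\mid s_0,z).
$$

Averaging over $j$ gives $I_2^{(t)}(\delta',\sigma)\le I_2^{(t)}(\delta,\sigma)$. ∎

**Theorem 3** ([5, Theorem 5]). *In the model (5), let all the $A_i$ equal one set of positive numbers with largest element $\beta$, and restrict both players to pooling strategies. Then $I^{(\infty)}=\lim_tI^{(t)}$ exists, and the strategy $\delta^*$ that always takes the action $\beta$ is optimal for both players. That is, for all pooling $\delta,\sigma$,*

$$
I^{(\infty)}(\delta,\delta^*)\le I^{(\infty)}(\delta^*,\delta^*)\le I^{(\infty)}(\delta^*,\sigma).
$$

**Proof.** Theorem 2 and its counterpart for P-2 give both inequalities at each finite $t$. For pooling strategies,

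$$
I^{(t)}=H(\theta_1\mid\theta_2,\xi_t)-H(\theta_2\mid\theta_1,\xi_t).
$$

Both entropies are nonnegative, and they are nonincreasing in $t$ by (6). Hence we may pass to the limit. ∎

## 3. Games of $n$ players.

### 3.1. The model.

Let $n$ players have independent grades $\theta_1,\dots,\theta_n$, each with law $p$, and fix a grand strategy for each player. The members of a group $K=\{1,\dots,r\}$, where $1\le r<n$, disclose their grades to one another and try to learn $\theta_n$. The case $r=1$ is that of no cooperation.

A *profile* $\mathbf i=(i_1,\dots,i_n)$ lists the grades and has probability $p_{\mathbf i}=p_{i_1}\cdots p_{i_n}$. Let $C(\mathbf i)$ be the set of profiles that agree with $\mathbf i$ on $K$. Let $D(\mathbf i)$ consist of those $\mathbf j\in C(\mathbf i)$ with $j_n\ne i_n$.

Suppose that $\mathbf i$ is the true profile. Let $f_{\mathbf j}$ be the density of $\xi_t$ for the grades $\mathbf j$ and the actions actually taken under $\mathbf i$. As before, it is zero if the actions up to time $t$ are infeasible for $\mathbf j$. The posteriors of the group on the profile and on $\theta_n$ are

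$$
w_{\mathbf j}=\frac{p_{\mathbf j}f_{\mathbf j}}{\sum_{\mathbf h\in C(\mathbf i)}p_{\mathbf h}f_{\mathbf h}}\quad(\mathbf j\in C(\mathbf i)),\qquad 
\pi_l=\sum_{\mathbf j\in C(\mathbf i),\ j_n=l}w_{\mathbf j}. \tag{7}
$$

Kai writes the same $\pi_l$ as $p_l\psi_l/\sum_hp_h\psi_h$, using the mixtures

$$
\psi_l=\sum_{\mathbf j\in C(\mathbf i),\ j_n=l}p_{j_{r+1}}\cdots p_{j_{n-1}}\,f_{\mathbf j}.
$$

With $E_{\mathbf i}$ denoting expectation under $f_{\mathbf i}$, the information of each member of $K$ is

$$
I_K^{(t)}=H(p)-\sum_{\mathbf i}p_{\mathbf i}\,E_{\mathbf i}H(\pi).
$$

Full information means that $I^{(t)}_K\to H(p)$. Equivalently, $E_{\mathbf i}H(\pi)\to0$ for every $\mathbf i$.

### 3.2. A necessary and sufficient condition for full information.

**Theorem 4.** *Let all grades have positive probability. The members of $K$ obtain the full information on $\theta_n$ if and only if, for every $\mathbf i$ and every $\mathbf j\in D(\mathbf i)$,*

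$$
\lim_{t\to\infty}\int_{S^{t+1}}\sqrt{f_{\mathbf i}f_{\mathbf j}}\,d\xi_t=0. \tag{8}
$$

**Proof.** Fix $\mathbf i$ and put $R_{\mathbf j}=\sqrt{f_{\mathbf j}/f_{\mathbf i}}$. The integral in (8) is $E_{\mathbf i}R_{\mathbf j}$.

*Sufficiency.* By (7),

$$
1-\pi_{i_n}\le p_{\mathbf i}^{-1}\sum_{\mathbf j\in D(\mathbf i)}R_{\mathbf j}^2.
$$

By continuity of $H$, for each $\varepsilon>0$ there is thus an $\eta>0$, independent of $t$, such that $H(\pi)\le\varepsilon$ whenever $\sum_{\mathbf j\in D(\mathbf i)}R_{\mathbf j}\le\eta$. So (4) holds with the sum taken over $D(\mathbf i)$, and $E_{\mathbf i}H(\pi)\to0$.

*Necessity.* Let $\mathbf j\in D(\mathbf i)$. Since $1-x\le-\log x$,

$$
w_{\mathbf i}w_{\mathbf j}\le\pi_{i_n}(1-\pi_{i_n})\le H(\pi).
$$

Using also $w_{\mathbf j}\le1$, we get

$$
\sqrt{p_{\mathbf j}/p_{\mathbf i}}\;R_{\mathbf j}=(w_{\mathbf j}/w_{\mathbf i})^{1/2}\le(w_{\mathbf i}w_{\mathbf j})^{1/4}w_{\mathbf i}^{-3/4}\le H(\pi)^{1/4}w_{\mathbf i}^{-3/4}.
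$$

Each $f_{\mathbf h}$ has integral at most $1$, so (7) gives $E_{\mathbf i}[1/w_{\mathbf i}]\le1/p_{\mathbf i}$. Hölder's inequality now yields

$$
p_{\mathbf i}\,p_{\mathbf j}^2\,(E_{\mathbf i}R_{\mathbf j})^4\le E_{\mathbf i}H(\pi).
$$

Under full information the right side tends to zero, which proves (8). ∎

**Corollary 2** ([5, Theorems 6 and 7]). *Suppose that $\int\sqrt{\psi_{i_n}\psi_l}\,d\xi_t\to0$ for every true profile $\mathbf i$ and every $l\ne i_n$. Then the members of $K$ obtain the full information on $\theta_n$.*

**Proof.** For every $\mathbf j\in C(\mathbf i)$ we have $p_{\mathbf j}f_{\mathbf j}\le\psi_{j_n}$. Hence $\sqrt{f_{\mathbf i}f_{\mathbf j}}\le(p_{\mathbf i}p_{\mathbf j})^{-1/2}\sqrt{\psi_{i_n}\psi_{j_n}}$, and (8) holds. ∎

Only the sufficiency half of Theorem 4 is used here. The other half, with $n=2$ and $r=1$, shows that Kai's condition (3) is also necessary when all grades have positive probability. For the ordinary conditional entropy, converses of this kind are known; see [8] and [10, Proposition 3].

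## 4. Concluding notes.

Theorem 1 asserts a limit and no rate, which is why continuity suffices. Kai's intermediate Lemma 2 also provides a bound linear in the affinities, and (4) does not give that bound. If it is wanted, one returns to the route of Rényi and Kai. Applying $\log y\le y-1$ at $y=\pi_k^{-1/2}$ for each $\pi_k>0$ gives

$$
H(\pi)\le2\Bigl(\sum_k\sqrt{\pi_k}-1\Bigr)\le2\sum_{k\ne j}\sqrt{\pi_k}\le2\sum_{k\ne j}\sqrt{p_k/p_j}\;R_k.
$$

Taking expectations gives their bound with the constant $2$. None of the proofs above uses this estimate.

All the results here keep Kai's assumptions that the grades are finite in number and that the actions are chosen before the game begins. Theorem 3, like his Theorem 5, asserts optimality only among pooling strategies.
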